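# Treewidth limits for closed-form bias corrections in regression adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many covariates an analytic bias correction of least squares regression adjustment can tolerate in a completely randomized experiment. The correction of Lei and Ding and the Neumann-series corrections of Song add a weighted average of fitted residuals, with weights that do not depend on the assignment. We say that such weights have *width $k$* if they can be built from the hat matrix by sums and entrywise operations on arrays with $k+1$ indices, in any number of steps.

For each fixed $k\ge1$, under diffuse leverage and standard residual conditions, we determine the exact worst-case range in which width-$k$ weights preserve the classical normal limit. It is $p=o(n^{1-1/(2\nu_k)})$, where $\nu_k=\Theta(k)$ is defined by an extremal treewidth problem. The first three thresholds are $n^{5/6}$, $n^{7/8}$ and $n^{11/12}$. In particular, no weights given by matrix algebra on the hat matrix pass $n^{7/8}$. The hard designs are assembled from fractional factorials.

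It follows that permutation-symmetric circuits for the weights need size $n^{\Theta(1/\delta)}$ to reach $p=n^{1-\delta}$ for small $\delta$, whereas simulated weights have a fixed polynomial cost. Under the exponential time hypothesis, we also show that exact Neumann weights need time $n^{\Omega(d/\log d)}$ for infinitely many degrees $d$.

## 1 Introduction

Regression adjustment is the standard way to use baseline covariates when estimating an average treatment effect (ATE) from a randomized experiment. In the design-based view, outcomes and covariates are fixed and only the assignment is random. Fitting ordinary least squares (OLS) in each arm then gives an asymptotically normal estimator when the number $p$ of covariates is fixed (Lin, 2013). When $p$ grows with the number $n$ of units, its bias can be of order $p/n$, which reaches the standard error at $p\asymp n^{1/2}$.

Lei and Ding (2021) add a leverage-weighted average of the OLS residuals and obtain normality up to $n^{2/3}$, apart from logarithms. Song (2025) turns this into a hierarchy. A Neumann expansion of the sample Gram inverse produces weights of every degree $d$, with stated range $p=o(n^{(d+2)/(d+3)})$ up to logarithms. The weights are sums over graphs, which Song proposes to evaluate by matrix–vector products. Scalable computation at higher degrees is left as an open problem.

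This suggests that a sufficiently elaborate matrix formula could take $p$ arbitrarily close to $n$. We prove that none can, and we locate the exact limit at every level of tensor algebra.

### 1.1 Contributions

We consider OLS adjustment corrected by assignment-independent residual weights, under complete randomization and diffuse leverage.

1. *Lower bound for every width* (Theorem 4). For each fixed $k\ge1$, we construct designs with $p\asymp n^{\gamma_k}$, where $\gamma_k=1-1/(2\nu_k)$. On these designs, all weights of width $k$ leave a non-negligible bias for some bounded outcomes. The formula for the weights may have any length and may be tailored to the design.

2. *Matching corrections* (Theorem 3). Explicit weights of width $k$ work whenever $p=o(n^{\gamma_k})$, with no logarithmic loss.

   | Width | Typical operations on the hat matrix | Exact threshold for $p$ |
   |---|---|---|
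   | 1 | entrywise functions, matrix–vector products | $n^{5/6}$ |
   | 2 | also matrix products, inverses, spectral functions | $n^{7/8}$ |
   | 3 | also contractions with four indices | $n^{11/12}$ |
   | $k$ | contractions with $k+1$ indices | $n^{1-\Theta(1/k)}$ |

3. *Formulas versus simulation* (Corollary 5). Symmetric circuits need size $n^{\Theta(1/\delta)}$ to handle $p=n^{1-\delta}$ for small $\delta$. This uses no complexity assumption. Simulated weights cost $O(n^6)$ for every fixed $\delta$.

4. *Cost of exact Neumann weights* (Theorem 6). No fixed width computes all the Neumann weights. Under the exponential time hypothesis (ETH), no algorithm computes them in time $n^{o(d/\log d)}$.

### 1.2 Related work

The closest statistical work is that of Lei and Ding (2021) and Song (2025), who give sufficient conditions for particular weights. We know of no earlier lower bound over a class of weights. We borrow Song's partition expansion and use of the Poincaré inequality on the Johnson graph. We do not use Song's Theorem 3, whose proof does not control the mean of the error from plugging in fitted residuals.

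Estimators outside our class can go further. Lu, Yang and Wang (2023) replace the arm-wise Gram matrix by the population one and reach $p=o(n)$, under conditions on the outcomes as well as the residuals. See also Chiang, Matsushita and Otsu (2023) and Chang, Middleton and Aronow (2024). Chen, Liu and Zhang (2025) use treewidth to bound the cost of evaluating a given $U$-statistic. Our question is instead how much bias the best formula of a given width must leave.

The combinatorial tools come from finite model theory. Width corresponds to the Weisfeiler–Leman dimension, whose links to treewidth and tensor languages are known (Dvořák, 2010; Geerts and Reutter, 2022). Our design adapts the parity construction of Cai, Fürer and Immerman (1992). Its analysis uses ideas of Dawar and Richerby (2007), Roberson (2022) and Curticapean (2024). The passage from circuits to width follows Anderson and Dawar (2017); see also Dawar, Pago and Seppelt (2026). Our additions are to realize the construction as a hat matrix, to show that the hidden parity enters the bias without cancellation, and to match the resulting rate.

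## 2 Setup and background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the standard basis, and $\odot$ for the entrywise product. The treewidth of a multigraph is that of its underlying simple graph.

### 2.1 Regression adjustment with residual weights

Unit $i\in[n]$ has potential outcomes $y_i^{(1)},y_i^{(0)}$ and covariates $x_i\in\mathbb R^p$. The ATE is $\tau=n^{-1}\sum_i(y_i^{(1)}-y_i^{(0)})$. The treated set $\mathcal S_1$ is uniform among subsets of size $n_1$, and its complement $\mathcal S_0$ has size $n_0$. Throughout, $n_1/n\to\rho\in(0,1)$.

Normalize the covariate matrix so that $\mathbf 1^\top X=0$ and $X^\top X=nI_p$. Let $H$ be the orthogonal projection onto the span of $[\mathbf 1,X]$, and put
$$Q=I-H,\qquad \kappa=\max_iH_{ii}\ge 1/n,\qquad r^{(\alpha)}=Qy^{(\alpha)}.$$

Let $\hat\mu_\alpha$ and $\hat r^{(\alpha)}$ be the intercept and residuals of the OLS fit in arm $\alpha$, with any convention when the fit is not unique. For deterministic weights $\xi=(\xi^{(1)},\xi^{(0)})$, define
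$$\hat\mu_\alpha(\xi)=\hat\mu_\alpha+\frac1{n_\alpha}\sum_{i\in\mathcal S_\alpha}\xi_i^{(\alpha)}\hat r_i^{(\alpha)},\qquad \hat\tau(\xi)=\hat\mu_1(\xi)-\hat\mu_0(\xi).$$

The benchmark is the residual difference in means,
$$\hat\tau^{\rm res}=\frac1{n_1}\sum_{i\in\mathcal S_1}r_i^{(1)}-\frac1{n_0}\sum_{i\in\mathcal S_0}r_i^{(0)}.$$
We call $\hat\tau(\xi)$ *oracle-equivalent* if $\hat\tau(\xi)-\tau=\hat\tau^{\rm res}+o_P(n^{-1/2})$.

Song's estimator uses partial sums of the *Neumann weights*
$$\xi_i^{[d]}(m;X)=\mathbb E\big[\bar x_{\mathcal S}^\top(I_p-\Sigma_{\mathcal S})^d(x_i-\bar x_{\mathcal S})\mid i\in\mathcal S\big].$$
Here $\bar x_{\mathcal S}$ and $\Sigma_{\mathcal S}$ are the mean and covariance, with divisor $m$, of a uniform sample $\mathcal S$ of size $m=n_\alpha$.

### 2.2 Closed-form weights

**Definition 2.1 (Width).** Fix $k\ge1$. The *width-$k$ arrays* form the smallest family of functions $A(i_0,\dots,i_k)$ on $[n]^{k+1}$ that contains all $H_{i_ai_b}$ and $\mathbb I\{i_a=i_b\}$ and is closed under:

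1. applying an arbitrary real function entrywise to finitely many arrays;
2. re-indexing to $A(i_{\lambda(0)},\dots,i_{\lambda(k)})$, for any map $\lambda$ of $\{0,\dots,k\}$ to itself;
3. summing over $i_0$.

The set of *width-$k$ weights*, $\mathcal W_k(H)$, consists of the vectors $(A(i,\dots,i))_{i\in[n]}$.

The set $\mathcal W_k(H)$ is a linear subspace that contains $\mathbf 1$ and is stable under $Q$. Being closed, it also contains the limits of convergent iterations.

Width 2 includes matrix products. It therefore includes inverses, pseudoinverses and spectral functions of symmetric matrices, since each is a polynomial in the matrix and its transpose. In particular, it includes weighted leverage scores.

## 3 Method: corrections of bounded width

We work with one arm and drop $\alpha$. The sample $\mathcal S$ has size $m=fn$, with $f$ bounded away from $0$ and $1$. In this section and in Appendices A–B, we assume
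$$\kappa\le n^{-\epsilon}\quad\text{for a fixed }\epsilon>0,\tag{1}$$
and take $n$ large. Implicit constants may depend on $\epsilon$, the bounds on $f$, and fixed orders of expansion.

### 3.1 An exact error formula

Let $W=\operatorname{diag}(\mathbb I\{i\in\mathcal S\}/f)$, $D=W-I$ and $\Delta=HDH$. On the event $\Omega=\{\|\Delta\|\le1/2\}$, put $R=H(I+\Delta)^{-1}H$. Elsewhere put $R=0$. Define
$$L=D-DRD,\qquad \bar L=\mathbb EL,\qquad u=\mathbf 1+Q\xi.$$
On $\Omega$ we have $(I+HD)R=H$, and hence $(I+HD)^{-1}=I-RD$.

On $\Omega$ the fit is unique. Extend its residual vector $\hat r$ to all $n$ units. Then $Q\hat r=r$ and $HW\hat r=0$. Adding these equations gives $(I+HD)\hat r=r$, so $D\hat r=Lr$. Moreover,
$$n(\hat\mu-\bar y)=-\mathbf 1^\top\hat r=-u^\top H\hat r,\qquad \xi^\top W\hat r=u^\top W\hat r,$$
where $\bar y$ is the population mean. Since $W-H=Q+D$, we obtain
$$n\big(\hat\mu(\xi)-\bar y\big)=u^\top(I+L)r\quad\text{on }\Omega.\tag{2}$$
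This leads to the *bias vector*
$$b=Q(I+\bar L)u.\tag{3}$$

### 3.2 Design expectation

**Definition 3.1 (Partition graph and matrix).** Let $\pi$ be a partition of $[j]$ into $|\pi|$ blocks. Its *order* is $j-|\pi|$. It is a *pairing* if every block has size two.

The multigraph $\mathcal G_\pi$ has the blocks as vertices. For each $t<j$, it has one edge joining the blocks of $t$ and $t+1$. Its *root* is the block containing $1$. Define
$$M_\pi=\sum H_{i_1i_2}H_{i_2i_3}\cdots H_{i_{j-1}i_j}\,\mathbf e_{i_1}\mathbf e_{i_j}^\top,$$
where the sum is over all $(i_1,\dots,i_j)\in[n]^j$ that are constant on each block.

Let $c_t$ be the $t$-th cumulant of $T/f-1$ for $T\sim\mathrm{Bernoulli}(f)$. Thus $c_1=0$ and $c_2=(1-f)/f$. Put $c_\pi=\prod_{P\in\pi}c_{|P|}$ and
$$\Lambda_t=\sum_\pi(-1)^{j-1}c_\pi M_\pi,$$
summed over all $j$ and all singleton-free partitions of $[j]$ of order $t$. Such a partition has $j\le2t$ and $|\pi|\le t$, with equality exactly for pairings.

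**Proposition 1 (Expansion).** *Every partition of order $t$ satisfies $\|M_\pi\|\le\kappa^t$. Under (1), for each fixed $\nu\ge0$,*
$$\Big\|\bar L-\sum_{t=1}^{\nu}\Lambda_t\Big\|\lesssim\kappa^{\nu+1}+n^{-1}.$$

The proof is in Appendix A. In particular $\|\bar L\|\lesssim\kappa$. Since $Q\xi=b-Q\bar Lu$, it follows that
$$\|Q\xi\|\le2\|b\|+O(\kappa\sqrt n).\tag{4}$$

**Proposition 2 (The bias vector determines the error).** *Assume (1) and $\|r\|^2=O(n)$. For any sequence of deterministic weights,*
$$\sqrt n\Big(\hat\mu(\xi)-\bar y-\frac1m\sum_{i\in\mathcal S}r_i\Big)=\frac{b^\top r}{\sqrt n}+O_P\big(\|b\|_\infty+n^{-\epsilon/4}\big).$$

The proof is in Appendix B. It requires no bound on the weights, which matters for the lower bound.

### 3.3 Terms available at width $k$

**Definition 3.2.** Let $\nu_k$ be the least order of a pairing whose graph has treewidth greater than $k$. Set $\gamma_k=1-1/(2\nu_k)$.

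We write a pairing as a word in which every letter occurs twice.

**Lemma 3.1.** *Let $k\ge1$.*

*(a) If $t<\nu_k$, then $\Lambda_t$ maps $\mathcal W_k(H)$ into itself, using a number of array operations bounded in terms of $k$.*

*(b) Some pairing of order $\nu_k$ has a loopless graph of treewidth greater than $k$.*

*(c) We have $\nu_1=3$, $\nu_2=4$, $\nu_3=6$, and $k+2\le\nu_k\le Ck$ for an absolute constant $C$.*

*Proof.* (a) Suppose that a singleton-free partition has a block $P$ of size at least three. Choose distinct $a,a'\in P$ and replace position $a$ by two consecutive positions. Pair one of them with $a'$, and group the other with $P\setminus\{a,a'\}$. The order is unchanged, and contracting the new edge recovers the old graph.

Repeating this step ends in a pairing, and contraction cannot increase treewidth. Hence every singleton-free $\pi$ of order less than $\nu_k$ has a graph of treewidth at most $k$.

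Such a graph has an elimination ordering ending at the root in which each vertex has at most $k$ neighbors when it is eliminated. Summing out the indices in this order computes $M_\pi\xi$ from $\xi$ with at most $k+1$ indices at a time.

(b) For $k=1$, use $abcabc$. For $k\ge2$, suppose that a minimal word has two consecutive equal letters, and delete them. The deleted vertex had at most two neighbors, and if it had two they are now adjacent. The old treewidth is thus at most the maximum of $2$ and the new treewidth. This contradicts minimality.

(c) Treewidth greater than $k$ requires at least $k+2$ vertices. The graphs of $abcabc$ and $abcadbcd$ contain $K_3$ and $K_4$. A pairing of order five has only nine edges, so its graph is not complete and has treewidth at most three. The graph of $fabcdeacebdf$ is $K_5$ with one edge subdivided.

For the upper bound we use a *two-list construction*. Given a graph with $\ell$ edges and no isolated vertices, take its $2\ell$ vertex–edge incidences as letters. List them once grouped by vertex, then again grouped by edge, with different letters at the junction. This is a loopless pairing of order $2\ell$ whose graph contains the given graph as a minor. Apply this to bounded-degree expanders, whose treewidth is linear in their size (Grohe and Marx, 2009). ∎

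**Definition 3.3 (Width-$k$ correction).** With $\Lambda=\sum_{t<\nu_k}\Lambda_t$, let
$$\zeta_k=\sum_{t=1}^{\nu_k-1}(-Q\Lambda)^t\mathbf 1,$$
computed in arm $\alpha$ with $f=n_\alpha/n$.

By Lemma 3.1(a), $\zeta_k$ lies in $\mathcal W_k(H)$ and costs $O(n^{k+1})$ arithmetic operations given $H$. The terms with $t\ge2$ compensate for the use of fitted residuals.

**Example 1 (Width 1).** Let $h$ be the diagonal of $H$. Then $\Lambda_1=-c_2\operatorname{diag}(h)$ and
$$\Lambda_2=c_3\operatorname{diag}(h)^2-c_2^2\big\{\operatorname{diag}(h)H\operatorname{diag}(h)+H^{\odot3}+\operatorname{diag}(H^{\odot2}h)\big\}.$$
The leading term of $\zeta_1$ is $c_2Qh$, which gives the Lei–Ding correction.

## 4 A hard design from fractional factorials

Fix $k$ and put $\nu=\nu_k$. Take a pairing $\pi^*$ as in Lemma 3.1(b), with graph $\mathcal G=(\mathcal V,\mathcal E)$ and root $s$. This graph is connected and has $\nu$ vertices and $2\nu-1$ edges. The root has degree at least two, and all other vertices have degree at least three.

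Let $\mathcal E(v)$ be the set of edges at $v$. Attach a full factorial to the root and a half fraction to every other vertex:
$$\mathcal T_s=\{\pm1\}^{\mathcal E(s)},\qquad \mathcal T_v=\Big\{\sigma\in\{\pm1\}^{\mathcal E(v)}:\prod_e\sigma_e=1\Big\}\quad(v\ne s).$$
For $\mathcal A\subseteq\mathcal E(v)$,
$$\sum_{\sigma\in\mathcal T_v}\prod_{e\in\mathcal A}\sigma_e=\begin{cases}|\mathcal T_v|&\text{if }\mathcal A=\emptyset,\text{ or if }v\ne s\text{ and }\mathcal A=\mathcal E(v),\\0&\text{otherwise.}\end{cases}\tag{5}$$

**Definition 4.1 (Factorial design).** A *type* is a pair $(v,\sigma)$ with $\sigma\in\mathcal T_v$. Let $N$ be the number of types. The population has $B$ sites, each with $K$ units of every type.

Each site contributes its indicator and one covariate for each edge $e$. This covariate equals $\sigma_e$ on the site's units of type $(v,\sigma)$ with $e\in\mathcal E(v)$, and is zero elsewhere. Choose $X$ so that $[\mathbf 1,X]$ has the same span as these columns.

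Thus $n=BKN$ and $p+1=2\nu B$. Randomization is still complete over all $n$ units.

The columns are orthogonal by (5). For units of types $(v,\sigma)$ and $(v',\sigma')$ at the same site,
$$H_{ii'}=\frac1K\Big(\frac1N+\sum_{e\in\mathcal E(v)\cap\mathcal E(v')}\frac{\sigma_e\sigma'_e}{N_e}\Big),\tag{6}$$
where $N_e$ counts the types at the two ends of $e$. Entries across sites vanish. Therefore $\kappa\asymp1/K\asymp p/n$.

Let $\chi$ be the highest-order interaction at the root. That is, $\chi_i=\prod_e\sigma_e$ for units of type $(s,\sigma)$, and $\chi_i=0$ for all other units. By (5), $H\chi=0$.

**Example 2 (Width 2).** The word $abcadbcd$ gives one $2^3$ factorial, two $2^{4-1}$ fractions and one $2^{3-1}$ fraction, so $N=28$. Taking $B=K^7$ gives $n=28K^8$ and $p=8K^7-1\asymp n^{7/8}$.

For $\mathcal F\subseteq\mathcal E$, let the *flip* $\phi_{\mathcal F}$ negate $\sigma_e$ for $e\in\mathcal F$, keeping the site, vertex and replicate number fixed. It always permutes the units at $s$. It permutes the units at $v\ne s$ when $\mathcal F$ has even degree at $v$. Wherever it is defined, it preserves (6).

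**Lemma 4.1 (Weights of width $k$ miss the interaction).** *Every $\xi\in\mathcal W_k(H)$ satisfies $\chi^\top\xi=0$.*

*Proof.* By Seymour and Thomas (1993), a graph of treewidth greater than $k$ has a *haven*. This is a choice of a component $\beta(Y)$ of $\mathcal G-Y$ for every $Y\subseteq\mathcal V$ with $|Y|\le k+1$, such that $\beta(Y')\subseteq\beta(Y)$ whenever $Y\subseteq Y'$.

Call $\mathcal F$ *admissible for $Y$* if its set of odd-degree vertices is $\{s\}\triangle\{z\}$ for some $z\in\beta(Y)$. Then $\phi_{\mathcal F}$ permutes the units at each vertex of $Y$. Also, $\mathcal F$ is admissible for every subset of $Y$.

For a tuple $\mathbf i$ of units, let $Y(\mathbf i)$ be the set of their vertices. We claim that every width-$k$ array satisfies
$$A(\phi_{\mathcal F}\mathbf i)=A(\mathbf i)\quad\text{whenever }\mathcal F\text{ is admissible for }Y(\mathbf i).\tag{7}$$
This holds for the basic arrays. It is preserved by entrywise functions and by re-indexing.

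For summation, let $\mathbf i'=(i_1,\dots,i_k)$, and let $\mathcal F$ be admissible for $Y=Y(\mathbf i')$ with associated vertex $z$. Given $v\in\mathcal V$, choose $z_v\in\beta(Y\cup\{v\})$ and a path from $z$ to $z_v$ inside $\beta(Y)$. Let $\mathcal F_v$ be the symmetric difference of $\mathcal F$ and this path.

Then $\mathcal F_v$ is admissible for $Y\cup\{v\}$. Its flip agrees with $\phi_{\mathcal F}$ on $\mathbf i'$, because the path avoids $Y$. Hence
$$\sum_{i\text{ at }v}A(i,\mathbf i')=\sum_{i\text{ at }v}A(\phi_{\mathcal F_v}i,\phi_{\mathcal F}\mathbf i')=\sum_{i\text{ at }v}A(i,\phi_{\mathcal F}\mathbf i').$$
Summing over $v$ completes the induction for (7).

Finally, let $\mathcal F$ be a path from $s$ to a vertex of $\beta(\{s\})$. Its flip permutes the units at $s$ and negates $\chi$. By (7), it preserves $\xi$ on those units. ∎

**Lemma 4.2 (The bias contains the interaction).** *We have $-\chi^\top\Lambda_\nu\mathbf 1\gtrsim n\kappa^\nu$.*

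*Proof.* Write $\chi^\top M_\pi\mathbf 1=\sum\chi_{i_1}\prod_tH_{i_ti_{t+1}}$. Group the terms according to the vertex at which each block's unit lies.

Suppose first that $|\pi|<\nu$. Each group of terms then leaves some vertex $z$ unused. If $z=s$, then $\chi_{i_1}=0$. Otherwise, the flip along a path from $s$ to $z$ permutes the terms of the group and reverses their signs. So $\chi^\top M_\pi\mathbf 1=0$.

Only pairings therefore contribute to $\chi^\top\Lambda_\nu\mathbf 1$, and they all have the same coefficient $-c_2^\nu$.

For a pairing, substitute (6) and choose one summand in every factor. The sum over signs splits into factors of the form (5), one for each block. Every contribution is therefore nonnegative.

For $\pi^*$, place each block at its own vertex, and let each edge $e$ use the summand indexed by $e$. Every product of signs, including $\chi$, is then $1$. This choice alone contributes
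$$B\prod_vK|\mathcal T_v|\prod_e(KN_e)^{-1}\asymp BK^{1-\nu}\asymp n\kappa^\nu.\qquad∎$$

## 5 Main results

### 5.1 Assumptions

**Assumption 1 (Residual regularity).** For each arm, $n^{-1}\|r^{(\alpha)}\|^2\to v_\alpha\in(0,\infty)$ and $\|r^{(\alpha)}\|_\infty=o(\sqrt n)$. In addition, $n^{-1}\|r^{(1)}-r^{(0)}\|^2\to v_\tau$.

Under Assumption 1, the finite-population central limit theorem (Hájek, 1960) gives
$$\sqrt n\,\hat\tau^{\rm res}\Rightarrow\mathcal N(0,\sigma_{\rm res}^2),\qquad\sigma_{\rm res}^2=\frac{v_1}\rho+\frac{v_0}{1-\rho}-v_\tau.$$

**Assumption 2 (Diffuse leverage).** We have $\kappa\lesssim p/n$.

### 5.2 Sharp thresholds

**Theorem 3 (Attainability).** *Fix $k\ge1$. Suppose that $\|r^{(\alpha)}\|^2=O(n)$ for both arms and that $\kappa=o(n^{-1/(2\nu_k)})$. Then $\hat\tau(\zeta_k)$ is oracle-equivalent. In particular, under Assumptions 1–2 and $p=o(n^{\gamma_k})$,*
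$$\sqrt n\big(\hat\tau(\zeta_k)-\tau\big)\Rightarrow\mathcal N(0,\sigma_{\rm res}^2).$$

*Proof.* Put $\nu=\nu_k$. In either arm, $u=\sum_{t=0}^{\nu-1}(-Q\Lambda)^t\mathbf 1$, and $\|\Lambda\|\lesssim\kappa$. Telescoping gives $Q(I+\Lambda)u=-(-Q\Lambda)^\nu\mathbf 1$. By Proposition 1,
$$\|b\|\lesssim\sqrt n\,(\kappa^\nu+n^{-1})\to0.$$
Now apply Proposition 2 to each arm. ∎

**Theorem 4 (Lower bound).** *Fix $k\ge1$ and $\gamma\in[\gamma_k,1)$. There is a sequence of designs with $n\to\infty$ and $p\asymp n^\gamma$, satisfying Assumption 2, with the following property.*

*For any weights $\xi^{(1)},\xi^{(0)}\in\mathcal W_k(H)$, there are uniformly bounded potential outcomes with $\|r^{(1)}\|^2=\|r^{(0)}\|^2=n$, and deterministic numbers $\mathsf b_n$, such that*
$$\sqrt n\big(\hat\tau(\xi)-\tau-\hat\tau^{\rm res}\big)=\mathsf b_n\big(1+o_P(1)\big),\qquad \mathsf b_n\gtrsim\sqrt n\,(p/n)^{\nu_k}.$$

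*Assumption 1 holds along a subsequence, along which $\sqrt n(\hat\tau(\xi)-\tau)$ does not converge to $\mathcal N(0,\sigma_{\rm res}^2)$. If $\gamma>\gamma_k$, it tends to $+\infty$ in probability.*

*Proof.* Use the design of Definition 4.1 with $K\to\infty$ and $B=\lceil K^{\gamma/(1-\gamma)}\rceil$. Then $p\asymp n^\gamma$, condition (1) holds, and $\sqrt n\kappa^\nu\gtrsim1$ for $\nu=\nu_k$.

*Step 1. The bias vector is large.* Fix an arm. By Lemma 3.1(a), the vectors $u$ and $\Lambda_tu$ for $t<\nu$ lie in $\mathcal W_k(H)$. By Lemma 4.1, they are orthogonal to $\chi$. Since $Q\chi=\chi$ and $\|\chi\|\le\sqrt n$, Proposition 1 and (4) give
$$\begin{aligned}\chi^\top b&=\chi^\top\Lambda_\nu\mathbf 1+\chi^\top\Lambda_\nu Q\xi+O\big((\kappa^{\nu+1}+n^{-1})\sqrt n\,\|u\|\big)\\&=\chi^\top\Lambda_\nu\mathbf 1+O\big(\kappa\sqrt n\,\|b\|+n\kappa^{\nu+1}+1\big).\end{aligned}$$
Lemma 4.2 and the inequality $|\chi^\top b|\le\sqrt n\|b\|$ now yield $\|b\|\gtrsim\sqrt n\kappa^\nu$.

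*Step 2. The bias vector is spread out.* Permuting the sites preserves $H$, as does permuting the replicates of a type within a site. These permutations therefore fix every vector in $\mathcal W_k(H)$ and commute with $\bar L$. Hence $b$ is constant on each type, and $\|b\|_\infty\le\sqrt{N/n}\,\|b\|$.

*Step 3. Choice of outcomes.* Let $b_1,b_0$ be the bias vectors of the two arms. Set
$$y^{(1)}=\sqrt n\,b_1/\|b_1\|,\qquad y^{(0)}=-\sqrt n\,b_0/\|b_0\|.$$
These vectors are their own residuals, and their entries are bounded by $\sqrt N$. Proposition 2 gives the expansion with $\mathsf b_n=\|b_1\|+\|b_0\|$.

The remaining claims follow because $n^{-1}\|r^{(1)}-r^{(0)}\|^2$ is bounded and $\sqrt n\,\hat\tau^{\rm res}=O_P(1)$. ∎

*Remark 5.1.* Song's exponent $(d+2)/(d+3)$ equals $\gamma_k$ at $d=2\nu_k-3$. Thus matrix algebra can deliver the range stated for $d=5$, but cannot deliver it for any $d\ge6$.

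### 5.3 Computational consequences

The restriction on indices can be replaced by a restriction on size. A *symmetric circuit* is a directed acyclic graph with the following properties.

- Its sources are constants and the entries $H_{ij}$.
- Each other gate applies an arbitrary real function to the multiset of its inputs.
- It has one output gate for each unit.
- The permutations of $[n]$ act on the gates. This action preserves wires, constants and gate functions, and relabels the entries $H_{ij}$ and the outputs accordingly.

**Corollary 5 (Size versus dimension).** *There are absolute constants $c,C>0$ such that the following hold for every sufficiently small fixed $\delta>0$.*

*(a) Symmetric circuits with $O(n^{C/\delta})$ gates compute weights that are oracle-equivalent under Assumptions 1–2 whenever $p=O(n^{1-\delta})$.*

*(b) There are designs satisfying Assumption 2, with $p\asymp n^{1-\delta}$, on which all weights computed by symmetric circuits with $O(n^{c/\delta})$ gates fail to give $\sqrt n$-consistency for some bounded outcomes.*

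The proof is in Appendix C.

*Remark 5.2 (Simulation avoids the barrier).* Let $\hat L$ be the average of $L$ over $n^3$ auxiliary assignments, drawn independently of the experiment. This costs $O(n^6)$ operations. Since $\|L\|_F^2\lesssim n$, we have $\|\hat L-\bar L\|=O_P(n^{-1})$. The weights $\xi=(I+Q\hat L)^{-1}\mathbf 1-\mathbf 1$ then have $b=Q(\bar L-\hat L)u$, of norm $O_P(n^{-1/2})$. Proposition 2, applied conditionally on $\hat L$, gives oracle equivalence under (1) and $\|r^{(\alpha)}\|^2=O(n)$.

Exact computation of the Neumann weights is hard even without symmetry.

**Theorem 6 (Exact Neumann weights).**

*(a) For every $k\ge1$ and $d=2\nu_k-2$, some design has $\xi^{[d]}(n/2;X)\notin\mathcal W_k(H)$.*

*(b) Under ETH, there is $c>0$ such that, for infinitely many $d$, no deterministic algorithm computes $\xi^{[d]}(n/2;X)$ exactly in time $O(n^{cd/\log d})$. This holds even if $X$ is a scalar multiple of a given $\{0,\pm1\}$ matrix.*

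The proof is in Appendix D.

*Remark 5.3.* Song's Algorithm 2 has width at most 2, so by part (a) it cannot compute the Neumann weights in general. The discrepancy is in Song's Lemma C.2, which evaluates every quotient graph as if it were a path. With $G=XX^\top$, a double edge has aggregate $\sum_{i,j}G_{ij}^2=n^2p$, whereas the fold returns $\mathbf 1^\top G^2\mathbf 1=0$.

## 6 Conclusion

The worst-case reach of a closed-form residual correction is set by the first term of the bias expansion whose treewidth exceeds the width of the formula. All earlier terms can be removed. A factorial design prevents any formula of that width from removing this one.

The lower bound concerns weights computed from the hat matrix without the assignment. It does not cover cross-fitting, simulation, or rules that use the ordering of the units or a preferred covariate basis. The hard designs are also highly structured, and the thresholds for random covariates may be higher. Determining those thresholds, and the growth constant of $\nu_k$, are natural next questions.

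---

# Supplementary Material

## A Deferred proof of Proposition 1

**Step 1. Norm of $M_\pi$.** The argument is in the spirit of Buchholz's (2001) bound for pairings. The case $j=1$ is trivial. For $j\ge2$, let $E_i=\mathbf e_i\mathbf e_i^\top$ and write $M_\pi=\sum U^{(1)}_{i_1}\cdots U^{(j)}_{i_j}$, where
$$U_i^{(1)}=E_iH,\qquad U_i^{(j)}=HE_i,\qquad U_i^{(t)}=HE_iH\quad(1<t<j).$$

Read the product from right to left, and store the index of each non-singleton block in an auxiliary tensor factor $\mathbb R^n$. Then $M_\pi$ is a composition of the following maps, each acting as the identity on the other stored indices.

- At the largest position of a block, apply $x\mapsto\sum_iU_ix\otimes\mathbf e_i$. Its squared norm is $\|\sum_iU_i^\top U_i\|\le\kappa$.
- At an intermediate position, apply $x\otimes\mathbf e_i\mapsto U_ix\otimes\mathbf e_i$. Its norm is $\max_i\|HE_iH\|=\kappa$.
- At the smallest position, apply $x\otimes\mathbf e_i\mapsto U_ix$. Its squared norm is $\|\sum_iU_iU_i^\top\|\le\kappa$.
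- At a singleton, apply $\sum_iU_i=H$.

A block $P$ thus contributes a factor of at most $\kappa^{|P|-1}$. Multiplying gives $\|M_\pi\|\le\kappa^{j-|\pi|}$.

**Step 2. Truncation.** We use the matrix Bernstein inequality of Gross and Nesme (2010). Suppose that symmetric $n\times n$ matrices $Z_1,\dots,Z_n$ sum to zero, with $\|Z_i\|\le a$ and $\|n^{-1}\sum_iZ_i^2\|\le a$. Then, for $0<t\le1$, their sample mean has norm greater than $t$ with probability at most $2n\,e^{-mt^2/(4a)}$.

Taking $Z_i=nHE_iH-H$ and $a=n\kappa$ gives
$$\Pr(\|\Delta\|>t)\le2n\exp\{-ft^2/(4\kappa)\}.\tag{8}$$
By (1), the event $\|\Delta\|>n^{-\epsilon/4}$ has probability smaller than every power of $n$. Outside this event,
$$L=\sum_{j\ge1}(-1)^{j-1}D(HD)^{j-1},$$
and the term of index $j\ge2$ has norm at most $\|D\|^2\|\Delta\|^{j-2}$.

Truncate at a fixed $j_0\ge\max(2\nu,1+4/\epsilon)$. Both $L$ and the truncated sum are always bounded. Their expectations therefore differ by $O(1/n)$.

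**Step 3. Moments.** The moment $\mathbb E\prod_{t\le j}D_{i_ti_t}$ depends only on the partition $\pi'$ that records which indices coincide. Möbius inversion writes it as the sum of coefficients $\tilde c_\pi$ over the refinements $\pi$ of $\pi'$. Hence
$$\mathbb E\big[D(HD)^{j-1}\big]=\sum_\pi\tilde c_\pi M_\pi.$$

For independent Bernoulli indicators, the same inversion gives $c_\pi$, by the moment–cumulant formula. The joint law of at most $j$ sampling indicators is within $O(1/n)$ of the independent law in total variation. Therefore
$$\tilde c_\pi=c_\pi+O(1/n).\tag{9}$$
Finally, $c_\pi=0$ if $\pi$ has a singleton, and Step 1 bounds the terms of order greater than $\nu$. ∎

## B Deferred proof of Proposition 2

**Step 1. A moment inequality.** For a function $F$ of the sample, define
$$\Gamma(F)=\frac1{2n}\sum_{j\in\mathcal S,\ l\notin\mathcal S}(F'-F)^2,$$
where a prime denotes evaluation after swapping $j$ and $l$. The Poincaré inequality on the Johnson graph states that $\operatorname{Var}F\le\mathbb E\Gamma(F)$ (see Song, 2025, Lemma D.1).

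Following Aida and Stroock (1994), take $F$ centered and apply this inequality to $|F|^{q/2}$, where $q\ge4$. Reversibility of the swap and convexity give
$$\operatorname{Var}|F|^{q/2}\le\tfrac{q^2}{2}\,\mathbb E\big[|F|^{q-2}\Gamma(F)\big].$$
Hölder's inequality then yields $\|F\|_{L^q}^2\le\|F\|_{L^{q/2}}^2+\tfrac{q^2}2\|\Gamma(F)^{1/2}\|_{L^q}^2$. By induction, for $q=2,4,8,\dots$,
$$\|F-\mathbb EF\|_{L^q}\le q\,\|\Gamma(F)^{1/2}\|_{L^q}.\tag{10}$$

**Step 2. Control of the effective weights.** Put $g=(I-RD)u$ and $\omega=1+\|b\|_\infty$. By (4), $\|g\|\lesssim\|u\|\lesssim\sqrt n\,\omega$ for every sample.

On $\Omega$ we have $(I+HD)g=u$, and so $Wg=u+QLu$. Since $u+Q\bar Lu=\mathbf 1+b$, the tail bound (8) gives
$$\mathbb E[W_{ii}g_i]=1+b_i+O(\omega/n).\tag{11}$$

Let $\Omega_0=\{\|\Delta\|\le1/4\}$. A swap changes $\Delta$ by $O(\kappa)$, so all neighbors of a sample in $\Omega_0$ lie in $\Omega$. On $\Omega_0$,
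$$g'-g=-R(D'-D)g',\qquad D'-D=(E_l-E_j)/f.$$
We also have $|R_{ij}|\le2\kappa$ and $\sum_jR_{ij}^2\le4\kappa$. It follows that $\|g'\|_\infty\le2\|g\|_\infty$, and then that
$$\|g'-g\|_\infty\lesssim\kappa\|g\|_\infty,\qquad\Gamma(g_i)\lesssim\kappa\|g\|_\infty^2\quad\text{on }\Omega_0.\tag{12}$$
Outside $\Omega_0$, the bound $\Gamma(g_i)\lesssim n^2\omega^2$ suffices, because of (8).

Fix a power of two $q\ge4/\epsilon$, and let $\theta$ be the $L^q$ norm of $\|g-\mathbf 1-b\|_\infty$. By (10) and (12),
$$\|g_i-\mathbb Eg_i\|_{L^q}\lesssim\sqrt\kappa\,(\omega+\theta).$$
Since $W_{ii}$ is bounded and has mean one, (11) gives the same bound for $|\mathbb Eg_i-1-b_i|$. Taking the maximum over $i$ costs a factor $n^{1/q}$, so $\theta\lesssim n^{-\epsilon/4}(\omega+\theta)$. As $\theta$ is finite,
$$\theta\lesssim n^{-\epsilon/4}\omega.\tag{13}$$

**Step 3. Variance of the error.** Let $F=u^\top(I+L)r-\mathbf 1^\top Dr$. Then $\mathbb EF=b^\top r$. By (2), on $\Omega$ the left side of Proposition 2 equals $F/\sqrt n$.

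On $\Omega_0$ we have $L'-L=(I+D'H)^{-1}(D'-D)(I+HD)^{-1}$. Therefore
$$F'-F=(g'-\mathbf 1)^\top(D'-D)\hat r+\mathbf 1^\top(D'-D)(\hat r-r).$$
Using (12) and $\hat r-r=-RDr$, we get
$$\Gamma(F)\lesssim\big(\|g-\mathbf 1\|_\infty+\kappa\|g\|_\infty\big)^2\|r\|^2+\|HDr\|^2.$$

For $i\neq j$, $\mathbb E[D_{ii}D_{jj}]=-c_2/(n-1)$. Together with $Hr=0$, this gives
$$\mathbb E\|HDr\|^2=\frac{nc_2}{n-1}\sum_iH_{ii}r_i^2\lesssim\kappa\|r\|^2.$$
Outside $\Omega_0$, we have $\Gamma(F)\lesssim n^2\omega^2\|r\|^2$. Combining these bounds with (8) and (13) yields
$$\operatorname{Var}F\lesssim\big(\|b\|_\infty+n^{-\epsilon/4}\big)^2\|r\|^2.$$
Chebyshev's inequality completes the proof. ∎

## C Deferred proof of Corollary 5

**Lemma C.1.** *Fix an integer $\ell\ge2$. For large $n$, the output of a symmetric circuit with $O(n^\ell)$ gates lies in $\mathcal W_{2\ell-1}(H)$.*

*Proof.* We use the following fact (Dixon and Mortimer, 1996, Theorem 5.2A). For fixed $\ell$ and large $n$, a subgroup of the alternating group of index less than $\binom n{\ell+1}$ contains all even permutations that fix some $\ell$ points.

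Apply this to the stabilizer of a gate $a$. We obtain a tuple $\mathbf y_a$ of $\ell$ distinct units such that every even permutation fixing $\mathbf y_a$ fixes $a$. Define $A_a(\mathbf i)$ as the value of the gate $\varphi a$, for any even $\varphi$ with $\varphi\mathbf y_a=\mathbf i$. Set it to zero on tuples with repeated entries.

We show by induction along the circuit that $A_a$ has width $2\ell-1$. Constants are immediate. For a source $H_{ij}$, the tuple $\mathbf y_a$ must contain $i$ and $j$, so the claim holds.

For any other gate, split its inputs into orbits under the even permutations $\psi$ that fix $\mathbf y_a$. Let $a'$ represent an orbit. As $\psi$ varies, $\varphi\psi a'$ covers the corresponding inputs of $\varphi a$ uniformly. At the same time, $\varphi\psi\mathbf y_{a'}$ covers uniformly the tuples $\mathbf i'$ for which $(\mathbf i,\mathbf i')$ has the same equality pattern as $(\mathbf y_a,\mathbf y_{a'})$.

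Each power sum of the inputs of $\varphi a$ is thus a linear combination of sums $\sum_{\mathbf i'}A_{a'}(\mathbf i')^q$ restricted by an equality pattern. These sums use $2\ell$ indices. Finitely many power sums determine the multiset of inputs, so $A_a$ is an entrywise function of them.

For the output gate of unit $1$, the tuple $\mathbf y_a$ must contain $1$. Summing out the other indices and rescaling gives the output vector. ∎

For part (a) of the corollary, take $k=\lceil1/(2\delta)\rceil$, so that $\gamma_k>1-\delta$. The weights $\zeta_k$ use a bounded number of sums, products and re-indexings of arrays. Assigning one gate to each array entry gives a symmetric circuit with $O(n^{k+1})$ gates. Theorem 3 then applies.

For part (b), take $\ell=\lceil c/\delta\rceil$. For small $c$ and $\delta$, Lemma 3.1(c) gives $\gamma_{2\ell-1}<1-\delta$. Apply Lemma C.1 and Theorem 4. ∎

## D Deferred proof of Theorem 6

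**Step 1. A design that encodes constraints.** Take the graph $\mathcal G$ of any loopless pairing of order $\nu\ge3$, and put $d=2\nu-2$. Fix a finite set of labels. For each vertex $v$, fix a set $\mathcal A_v$ of allowed labelings of $\mathcal E(v)$. A *solution* is a labeling of $\mathcal E$ that is allowed at every vertex. Let $Z$ be the number of solutions.

Create a row $(v,a,\sigma)$ for each $v\in\mathcal V$, $a\in\mathcal A_v$ and $\sigma\in\mathcal T_v$. Create a column $(e,x)$ for each edge $e$ and label $x$. The entry is $\sigma_e$ if $e\in\mathcal E(v)$ and $a_e=x$, and is zero otherwise.

Add padding pairs of rows, each pair consisting of a coordinate vector and its negative. Then replicate every row $K$ times. The original squared column norms are even, so the padding can be chosen to make the final squared norm of $(e,x)$ a number $\lambda_e>0$ independent of $x$. It can also make all the $\lambda_e$ equal.

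By (5), the columns are centered and orthogonal. Rescale them to obtain $X$, and note that $n$ is even. Define $\chi$ as before on the rows at $s$, and set it to zero elsewhere. Then $H\chi=0$.

**Step 2. Expansion.** Let $m=n/2$, $J=\mathbf 1\mathbf 1^\top/n$, $H_0=H-J$ and $\tilde D=D-DJD$. Direct calculation gives
$$\bar x_{\mathcal S}=\tfrac1nX^\top D\mathbf 1,\qquad\Sigma_{\mathcal S}-I_p=\tfrac1nX^\top\tilde DX,\qquad\tfrac1m\sum_{i\in\mathcal S}(x_i-\bar x_{\mathcal S})\chi_i=\tfrac1nX^\top\tilde D\chi.$$
Since $d$ is even, the definition of the Neumann weights yields
$$\chi^\top\xi^{[d]}=\mathbb E\big[\chi^\top(\tilde DH_0)^{d+1}D\mathbf 1\big].$$

Expand each $\tilde D$ and take expectations as in Appendix A. The result is a sum of terms $(-1/n)^\iota\,\tilde c_\pi\,\mathsf t(\mathcal K)$, where:

- $\iota$ is the number of factors $J$;
- $\pi$ is a partition of the occurrences of $D$;
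- $\mathcal K$ is the multigraph on the blocks of $\pi$ with one edge for each factor $H_0$, rooted at the block of the first occurrence.

The last factor is
$$\mathsf t(\mathcal K)=\sum_{\psi:V(\mathcal K)\to[n]}\chi_{\psi(\mathrm{root})}\prod_{ww'\in E(\mathcal K)}(H_0)_{\psi(w)\psi(w')}.$$
The graph $\mathcal K$ has $d+1=|\mathcal E|$ edges, and no vertex other than the root is isolated.

**Step 3. Only copies of $\mathcal G$ survive.** Expand each entry of $H_0$ as a sum over columns. This assigns a column $(e,x)$ to each edge of $\mathcal K$; call $e$ its color. Assign to each vertex of $\mathcal K$ either a pair $(v,a)$ or a padding pair, and sum over the signs.

Call a vertex *odd over $v$* if it is assigned some $(v,a)$, has an odd number of half-edges of each color in $\mathcal E(v)$, and has none of any other color. By (5), a nonzero term requires the root to be odd over $s$. Every other vertex must either be odd over some $v\ne s$ or have an even number of half-edges of each color.

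Each color occurs on an even number of half-edges in total. So the numbers of odd vertices over the two ends of any edge of $\mathcal G$ have the same parity. There is exactly one odd vertex over $s$, and $\mathcal G$ is connected. Hence there is at least one over every $v$.

These vertices already use $\sum_v|\mathcal E(v)|=2|\mathcal E|$ half-edges, which is all that $\mathcal K$ has. The assignment is therefore a root-preserving isomorphism $\mathcal K\to\mathcal G$, and its labels form a solution.

Conversely, each pair of such an isomorphism and a solution contributes $\vartheta=\prod_v(K|\mathcal T_v|)/\prod_e\lambda_e>0$. Writing $\operatorname{iso}(\mathcal K)$ for the number of these isomorphisms, we obtain
$$\chi^\top\xi^{[d]}=\vartheta\,Z\,C_n,\qquad C_n=\sum(-1/n)^\iota\,\tilde c_\pi\operatorname{iso}(\mathcal K).$$

By (9), up to an error $O_d(1/n)$, only terms with $\iota=0$ and no singleton contribute to $C_n$. A singleton-free partition of $[2\nu]$ into $\nu$ blocks is a pairing. Its coefficient is $c_2^\nu=1$, since $f=1/2$. At least one pairing has graph $\mathcal G$, so $C_n\ge1-O_d(1/n)$. Taking $K$ large in terms of $d$ gives
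$$\chi^\top\xi^{[d]}\ne0\quad\Longleftrightarrow\quad Z>0.\tag{14}$$

**Step 4. Proof of (a).** Use the pairing $\pi^*$, a single label allowed everywhere, and no padding. This is the design of Definition 4.1 with $B=1$, and $Z=1$. The claim follows from (14) and Lemma 4.1.

**Step 5. Proof of (b).** In the colorful subgraph problem, the vertices of a host graph are colored by the vertices of a fixed pattern. The task is to decide whether the host contains a color-respecting copy of the pattern.

We use the following theorem (Marx, 2010; Curticapean et al., 2024, Theorem 1.1). Under ETH, there is $c_0>0$ such that, for arbitrarily large $t$, some pattern with $t$ vertices and maximum degree three admits no $O(q^{c_0t/\log t})$-time algorithm on hosts with $q$ vertices.

Discard the isolated vertices of such a pattern and apply the two-list construction of Lemma 3.1(c). This gives $d\le6t$. Let each letter take as its value a host vertex of the appropriate color. Edges within a vertex group of the first list impose equality. Edges within an edge group of the second list impose adjacency. The other edges impose nothing.

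Label each edge of $\mathcal G$ by the pair of values at its ends. Let $\mathcal A_v$ consist of the labelings that satisfy the constraints on $\mathcal E(v)$ and give $v$ a single value of the appropriate color. Solutions are then exactly the color-respecting copies of the pattern.

With all $\lambda_e$ equal, the design is a scalar multiple of a $\{0,\pm1\}$ matrix. It has size $O_t(q^{C})$ and can be built in that time, for an absolute constant $C$. By (14), an $O(n^{cd/\log d})$-time algorithm for the Neumann weights would solve the subgraph problem in time $q^{O(1+ct/\log t)}$. This is impossible for small $c$ and large $t$.

Finally, $d\to\infty$ along these patterns, because patterns with a bounded number of edges can be detected in a fixed polynomial time. ∎
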